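# On the Minimal Supervision for Training Any Classifier in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sets of unlabeled (U) data with known class priors can stand in for labels, provided that the resulting empirical risk can be minimized. We ask what supervision is needed when training must take *polynomial time*. For any fixed number $K$ of separable classes, we determine exactly when every task that is efficiently learnable from one collection of U sets is efficiently learnable from another. The criterion is a finite list of cone inclusions between the two matrices of class priors, which may have zero entries and any rank. Sufficiency is unconditional, and necessity assumes indistinguishability obfuscation and one-way functions.

Two consequences identify the minimal supervision. First, labeled data for just *two* classes, with $K-1$ suitable U sets, are as powerful as full supervision, and neither number can be improved within this scheme. Second, two U sets always suffice statistically, but for every $2\le r\le K$ some task needs exactly $r$ sets to be learned efficiently.

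## 1 Introduction

Lu et al. (2019) asked how little supervision is enough to train an arbitrary classifier. They proved that the binary risk cannot be rewritten in terms of one U set, but can be rewritten in terms of two U sets with different class priors. Tang et al. (2022) extended the rewrite to $K$ classes when the matrix of priors has rank $K$. In this theory all such collections are as good as labeled (L) data, up to constants in the estimation error.

These guarantees concern an exact minimizer of the rewritten risk, and finding one is a separate matter. For example, parities are learned from L data by Gaussian elimination, whereas learning them from two impure U sets contains the noisy parity problem (Blum et al., 2003). Hence a risk rewrite does not tell us whether a classifier can actually be trained.

We therefore study the following question. Suppose a task can be learned in polynomial time from U sets with prior matrix $\Theta$. For which other matrices $\Phi$ must this remain true? Taking $\Theta=I$ asks which collections are as good as L data. The answer is a relation that we call *covering* (Definition 3):

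- If $\Phi$ does not cover $\Theta$, replacement is impossible. A single task, depending only on $\Theta$, witnesses this for all such $\Phi$ (Theorem 4 in Sec. 3).
- If $\Phi$ covers $\Theta$, replacement is possible, using the given learner as a black box (Theorem 5 in Sec. 4).

Covering is weaker than being able to simulate the sets of $\Theta$ from those of $\Phi$, even after reweighting classes. Consider $K+1$ sets containing the classes
$$\{1\},\ \{1,2\},\ \{2,3\},\ \dots,\ \{K-1,K\},\ \{K\} \tag{1}$$
in arbitrary known positive proportions. No L example of classes $2,\dots,K-1$ is available. Nevertheless, *every* polynomial-time supervised learner can be converted into one that uses only (1). In contrast, L data for $K-1$ classes and one U set containing all classes do not have this property, although they admit an unbiased risk estimator.

## 2 Problem setting and related work

**Data generation process.** Let $p_1,\dots,p_K$ be class-conditional distributions on $\{0,1\}^n$. A *collection* is a rational row-stochastic matrix $\Theta$ with $K$ columns and rows $\theta_t$. The learner knows $\Theta$ and can draw independent points from each U set
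$$q_t=\sum\nolimits_{y}\theta_{ty}\,p_y .$$
Supervised learning is the case $\Theta=I$. A second collection is written $\Phi$, with rows $\phi_j$. The number $K$ and the collections are constants.

We always require the columns of a collection to be nonzero and pairwise non-proportional. Otherwise some class is never observed, or two classes are observed only through one fixed mixture. There is no other rank condition. In particular, the two rows proportional to $(1,\dots,1)$ and $(1,2,\dots,K)$ form a collection.

The classes are separable, as in Theorem 2 of Lu et al. (2019). A *concept* $c$ is a map from a subset of $\{0,1\}^n$ onto $[K]$, and each $p_y$ may be any distribution supported on $c^{-1}(y)$. A *task* is a set of concepts of various input lengths $n$, that is, a partial concept class (Alon et al., 2021).

**Performance measures.** We use $\operatorname{err}(g)=\sum_y p_y(g\ne y)$, which bounds the classification error under every test prior.

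**Definition 1.** A task is *efficiently learnable from* $\Theta$ if some randomized algorithm runs in time $\mathrm{poly}(n,1/\epsilon)$ and, for all its concepts and all admissible $p_1,\dots,p_K$, outputs with probability at least $2/3$ a circuit $g$ with $\operatorname{err}(g)\le\epsilon$. We say that $\Phi$ *replaces* $\Theta$ if every task efficiently learnable from $\Theta$ is efficiently learnable from $\Phi$.

Without the time limit, the choice of collection hardly matters. All proofs are in Appendix A.

**Proposition 2.** A task whose concepts extend to polynomial-size circuits is learnable with $\mathrm{poly}(n,1/\epsilon)$ samples from every collection, and hence from two U sets.

**Related work.** Quadrianto et al. (2009), Lu et al. (2019; 2021) and Tang et al. (2022) give statistical guarantees for learning from U sets, and van Rooyen & Williamson (2018) treat general reconstructible corruptions. Blackwell (1953) orders experiments by their value in all decision problems. Definition 1 is a counterpart of that order for efficient learning.

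Statistical-query algorithms tolerate label noise (Kearns, 1998) and can be run on positive and U data (Denis, 1998). Ralaivola et al. (2006) prove the equivalence of several binary noise models for learners that handle all noise rates. Decatur et al. (1999) obtain polynomial gaps between efficient and unrestricted sample complexity. Blanc et al. (2025) compare two adversarial noise models for efficient learners. None of these works characterizes replacement between fixed collections.

The closest work technically is computational wiretap coding (Ishai et al., 2022; 2023), where an obfuscated program releases a secret to a receiver whose channel is good enough. We borrow this idea, and we follow Ishai et al. (2023) in analyzing the program by list decoding. Their eavesdropper sees one block of fixed length. Here the adversary chooses among arbitrarily many samples, and the honest learner must succeed under every distribution.

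## 3 When a collection is not enough

### 3.1 A brief review of obfuscation

Indistinguishability always refers to polynomial-size circuits, with security parameter $\lambda$. An *indistinguishability obfuscator* (iO; Barak et al., 2012) is a polynomial-time randomized map from circuits to equivalent circuits, such that equivalent circuits of equal size have indistinguishable images. Jain et al. (2021) construct one from well-studied assumptions.

One-way functions yield *puncturable pseudorandom functions* (see Sahai & Waters, 2014). For any fixed input $r$, a punctured key evaluates the function everywhere else, and the value at $r$ remains indistinguishable from uniform given that key.

**Assumption A.** iO and one-way functions exist.

### 3.2 Impossibility of replacement

For $S\subseteq[K]$, a subscript $S$ restricts a vector to the coordinates in $S$, or a matrix to those columns. Let $\operatorname{cone}\Phi_S$ be the set of nonnegative combinations of the rows of $\Phi_S$, and let $\circ$ be the entrywise product.

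**Definition 3.** $\Phi$ *covers $\Theta$ on $S$* if there is $d\in[0,\infty)^S$ with at least two positive entries such that
$$\theta_{t,S}\circ d\in\operatorname{cone}\Phi_S\quad\text{for every }t. \tag{2}$$
$\Phi$ *covers* $\Theta$ if it does so on every $S$ with $|S|\ge2$.

Informally, once the classes outside $S$ have been filtered out, $\Phi$ can imitate $\Theta$ on a reweighted problem that retains at least two classes. The condition can be checked by linear programming.

**Theorem 4.** Under Assumption A, for every collection $\Theta$ there is a task $\mathcal C_\Theta$, whose concepts extend to polynomial-size circuits, such that

1. $\mathcal C_\Theta$ is efficiently learnable from $\Theta$;
2. $\mathcal C_\Theta$ is not efficiently learnable from any collection that fails to cover $\Theta$.

Some complexity assumption is unavoidable, because the rule behind Proposition 2 runs in polynomial time if $\mathrm P=\mathrm{NP}$.

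The examples of $\mathcal C_\Theta$ carry pieces of an obfuscated program. The program labels any point, provided it is also shown a list of distinct points whose class proportions could not come from $\Phi$. The main difficulty is that such lists *do* exist inside a large sample from $\Phi$, so we must prove that they cannot be found. We do so by designing labels for which every such list can be decoded into a hidden seed.

## 4 When a collection is enough

### 4.1 Possibility of replacement

**Theorem 5.** If $\Phi$ covers $\Theta$, then $\Phi$ replaces $\Theta$.

The algorithm maintains a region of inputs and a set $S$ of classes still possible there. It uses (2) to run the given learner and separate two classes of $S$. This splits the region into two parts, each with one class fewer. Restricting the data to a part removes that class from every U set, which makes new simulations possible. The recursion resembles the peeling decoder for erasure codes (Luby et al., 2001).

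Theorems 4 and 5 give our main result.

**Theorem 6.** Under Assumption A, the following are equivalent for any collections $\Theta$ and $\Phi$:

1. $\Phi$ replaces $\Theta$;
2. $\mathcal C_\Theta$ is efficiently learnable from $\Phi$;
3. $\Phi$ covers $\Theta$.

**Special cases.** If $\Phi$ has no zero entry, every nonzero vector of its cone is positive. Covering then reduces to (2) for $S=[K]$ and a single positive $d$.

In the binary setting of Lu et al. (2019), with priors $1>\theta>\theta'>0$, reweighting multiplies the odds of both sets by the same factor. One such pair therefore covers another exactly when its odds ratio $\theta(1-\theta')/(\theta'(1-\theta))$ is at least as large. The recursion matters only when $K\ge3$.

### 4.2 The minimal supervision

Call $y\in S$ *isolated in $S$* if some set of $\Phi$ contains class $y$ and no other class of $S$. A set containing only one class is *pure*, and amounts to L data.

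**Corollary 7.** Under Assumption A, $\Phi$ replaces full supervision if and only if every $S$ with $|S|\ge2$ has at least two isolated classes. Any such $\Phi$ has pure sets for at least two classes, and it has at least $K+1$ sets unless it is $I$ up to row order. For $K\ge3$, collection (1) attains both bounds.

Thus being as good as labels depends only on *which* classes occur in which sets. The values of the nonzero priors are irrelevant. We can also answer the question of how many U sets are necessary.

**Corollary 8.** If $\Phi$ covers $\Theta$, then $\operatorname{rank}\Phi\ge\operatorname{rank}\Theta$. Consequently, under Assumption A, for each $2\le r\le K$ there is a task that is learnable with polynomially many samples from two U sets, is efficiently learnable from $r$ U sets, and is not efficiently learnable from any collection of fewer than $r$ sets.

## 5 Conclusions

We characterized when one collection of U sets can replace another for all polynomial-time learners. The characterization identifies the collections that are as good as labels, and shows that each additional set, up to $K$, can be computationally necessary even when it is statistically redundant.

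The results concern separable classes and fixed $K$, and the exponent of the reduction grows with $K$. The hard tasks are cryptographic partial concept classes. We leave open whether total concept classes give the same criterion in every case, and whether iO can be weakened.

## A Proofs

We assume $\epsilon\le1$, and ignore the exponentially small errors from sampling rational probabilities with fair coins. The letter $C$ denotes sufficiently large constants that depend only on the collection being sampled.

### A.1 Proof of Proposition 2

An unbiased risk estimator need not exist, so we validate by pairwise comparisons, in the style of minimum-distance estimation (Devroye & Lugosi, 2001).

**Lemma 9.** Given $M$ classifiers and $O(\epsilon^{-2}\log(2M))$ samples from each set of any collection, one can select $\hat g$ with $\operatorname{err}(\hat g)\le C(\min_g\operatorname{err}(g)+\epsilon)$, with probability $0.99$. The time is polynomial in $1/\epsilon$ and the total size of the classifiers.

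*Proof.* Let $\Theta^y$ be column $y$, and let $\delta_y(v)$ be the Euclidean distance from $v$ to the line $\mathbb R\Theta^y$. For a region $U$ put $q(U)=(q_t(U))_t=\sum_yp_y(U)\Theta^y$. The columns are nonnegative, nonzero and pairwise non-proportional. Hence, for $y\ne y'$,
$$\delta_y(q(U))\le C\sum_{i\ne y}p_i(U),\qquad \sum_ip_i(U)\le C\big(\delta_y(q(U))+\delta_{y'}(q(U))\big). \tag{3}$$
Define
$$\operatorname{sc}(g)=\max_{g'}\sum_{y\ne y'}\delta_y\big(q(\{g=y,\ g'=y'\})\big),$$
where $g'$ ranges over the candidates. By Hoeffding's inequality, all scores can be estimated within $\epsilon$.

Let $\hat g$ minimize the estimated score, and let $g^*$ minimize the error. The first inequality in (3) gives $\operatorname{sc}(g^*)\le C\operatorname{err}(g^*)$, and we have $\operatorname{sc}(\hat g)\le\operatorname{sc}(g^*)+2\epsilon$. The second gives $\sum_ip_i(\hat g\ne g^*)\le C(\operatorname{sc}(\hat g)+\operatorname{sc}(g^*))$. ∎

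Proposition 2 follows by taking as candidates all $2^{\mathrm{poly}(n)}$ circuits of the relevant size.

### A.2 Proof of Theorem 4

#### Step 1: A failure of covering is visible at some scale

**Lemma 10.** Suppose $\Phi$ does not cover $\Theta$ on $S$, where $|S|\ge2$. There is a rational $\gamma\in(0,1)$ with the following property. For every $d\in[0,1]^S$ with second largest entry $\sigma>0$, there are $t$ and $S'\subseteq S$ such that $v=\theta_{t,S'}\circ d_{S'}$ satisfies
$$\operatorname{dist}_1(v,\operatorname{cone}\Phi_{S'})\ge4\gamma\max(\sigma,\|v\|_1). \tag{4}$$

*Proof.* Otherwise take counterexamples $d^{(i)}$ for a sequence $\gamma_i\to0$. Pass to a subsequence on which the largest entry has a fixed index, say $1$, and
$$d^{(i)}/d^{(i)}_1\to u,\qquad d^{(i)}_{S\setminus1}/\sigma_i\to w.$$
Then $u_1=1$ and $\max w=1$. We use that the cones are closed.

First take $S'=S$ and divide the negation of (4) by $d_1^{(i)}$. In the limit, $u$ satisfies (2). Since covering fails, $u=e_1$. Column $1$ of $\Theta$ is nonzero, so $e_1\in\operatorname{cone}\Phi_S$.

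Next divide by $\sigma_i$ in two situations where $\|v\|_1\le\sigma_i$:

- If $\theta_{t1}=0$, then $S'=S$ gives $\theta_{t,S}\circ(0,w)\in\operatorname{cone}\Phi_S$.
- If $\theta_{t1}>0$, then $S'=S\setminus1$ shows that $\theta_{t,S\setminus1}\circ w$ is the restriction of some vector in $\operatorname{cone}\Phi_S$. Adding a multiple of $e_1$ gives $\theta_{t,S}\circ(M,w)\in\operatorname{cone}\Phi_S$ for all large $M$.

Thus $(M,w)$ satisfies (2) for large $M$. It has at least two positive entries, a contradiction. ∎

#### Step 2: A function whose every large biased set reveals its seed

**Lemma 11.** Fix an integer $Q\ge1$ and $\zeta>0$. For all large $\lambda$ there are $T_0=\mathrm{poly}(\lambda)$, a polynomial-size circuit $E:\{0,1\}^\lambda\times\{0,1\}^\lambda\to\mathbb Z_Q$, and a decoder $\mathrm{Dec}$ with the following property.

Let $s\in\{0,1\}^\lambda$ and let $J\subseteq\{0,1\}^\lambda$ have size at least $T_0$. If the law of $E(s,r)$, for $r$ uniform in $J$, is more than $\zeta$ from uniform in $\ell_1$, then $s\in\mathrm{Dec}(J)$.

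The decoder outputs $\mathrm{poly}(\lambda)$ candidates, and on sets of size at most $L$ it has circuit size $L\cdot\mathrm{poly}(\lambda)$.

*Proof.* We detect bias through low moments, as in testable learning (Gollakota et al., 2023), and turn a deviating moment into a noisy codeword.

*Parameters.* Split $\mathbb R$ at rational points into $Q$ intervals whose standard Gaussian masses are within $\zeta/2$ of uniform in $\ell_1$. Convergence of all moments to those of the Gaussian implies weak convergence. So there are constants $\ell$ and $\delta\in(0,1)$ such that any finitely supported law whose first $\ell$ moments are within $2\delta$ of the Gaussian ones has interval masses within $\zeta$ of uniform. Put
$$\tau=2(2\lambda+3)^{\ell/2},\qquad B=2(\tau+1),\qquad \rho=\delta/(\ell^{\ell+1}B).$$

There is a polynomial-time code $\mathrm{Enc}:\{0,1\}^\lambda\to\{\pm1\}^b$, with $\lambda\le b\le\mathrm{poly}(\lambda/\rho)$, for which all codewords having inner product at least $\rho^2b/4$ with a given sign vector can be listed in polynomial time. Reed–Solomon concatenated with Hadamard is such a code (Sudan et al., 2001).

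Let $D$ be the number of sets $V\subseteq[b]$ with $1\le|V|\le\ell$, and write $a_V=\prod_{i\in V}a_i$. For a map $a:\{0,1\}^\lambda\to\{\pm1\}^b$, let $M_V(J)$ be the average of $a(r)_V$ over $r\in J$.

*Choice of $a$.* We claim that some $a$ with a polynomial-size circuit satisfies
$$\|M(J)\|_2\le B\quad\text{whenever }|J|\ge T_0:=\lceil D^{3/2}\rceil. \tag{5}$$
Choose $a$ to be $D$-wise independent, using a random polynomial of degree less than $D$ over $\mathbb F_{2^b}$. Take a $1/2$-net of the unit sphere of $\mathbb R^D$ with at most $5^D$ points. For $\beta$ in the net, $F_\beta(a)=\sum_V\beta_Va_V$ has $\|F_\beta\|_2=1$ and $|F_\beta|\le\sqrt D$.

Hypercontractivity gives $\|F_\beta\|_p\le(p-1)^{\ell/2}$ for $p\ge2$ (O'Donnell, 2014, Theorem 9.21). Taking $p=2\lambda+3$ yields $\Pr(|F_\beta|>\tau)\le2^{-2\lambda-3}$. So the probability that some $\beta$ has $|F_\beta(a(r))|>\tau$ at $D$ distinct inputs is at most $(5\cdot2^{\lambda}\cdot2^{-2\lambda-3})^D<1$.

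Fix an $a$ for which this does not happen. Then $\langle\beta,M(J)\rangle\le\tau+D^{3/2}/|J|\le\tau+1$ throughout the net, which proves (5).

*Definition of $E$.* Let $z=\mathrm{Enc}(s)$. Define $E(s,r)$ as the index of the interval containing $G(r)=\langle a(r),z\rangle/\sqrt b$.

*From bias to correlation.* Suppose $J$ is biased as in the statement. For large $\lambda$, the first $\ell$ moments of a normalized sum of $b$ uniform signs are within $\delta$ of the Gaussian ones. Hence for some $e\le\ell$, the average of $G^e$ over $J$ differs by more than $\delta$ from the corresponding moment of that sum. Expand
$$G^e=b^{-e/2}\sum_{|V|\le e}A_{|V|}\,a_Vz_V ,$$
where $A_h$ counts the sequences in $[b]^e$ whose symbols of odd multiplicity form a given $h$-set. Such a sequence uses at most $(e-h)/2$ other symbols, so $A_h\le\ell^\ell b^{(e-h)/2}$. The term $V=\emptyset$ is the moment for uniform signs. Therefore, for some $1\le h\le\ell$,
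$$\Big|\sum_{|V|=h}M_V(J)z_V\Big|\ge\delta\ell^{-\ell-1}b^{h/2}=\rho Bb^{h/2}.$$

For $|R|=h-1$, define $w_R\in\mathbb R^b$ by $w_R(i)=M_{R\cup\{i\}}(J)$ if $i$ exceeds every element of $R$, and $w_R(i)=0$ otherwise. The last sum equals $\sum_Rz_R\langle w_R,z\rangle$. By (5) and Cauchy–Schwarz, $\sum_R\|w_R\|_2\le Bb^{(h-1)/2}$. So some nonzero $w=\pm w_R$ satisfies $\langle w,z\rangle\ge\rho\sqrt b\,\|w\|_2$.

*Decoding.* Scale $w$ so that $\|w\|_2^2=b$. Put $w^\xi_i=\operatorname{sign}(w_i)\mathbf 1[|w_i|>\xi]$, so that $w=\int_0^\infty w^\xi\,d\xi$. Thresholds above $2/\rho$ contribute at most
$$\sum_i|w_i|\mathbf 1[|w_i|>2/\rho]\le\rho b/2$$
to $\langle w,z\rangle\ge\rho b$. Hence $\langle w^\xi,z\rangle\ge\rho^2b/4$ for some $\xi$. Fill the zeros of $w^\xi$ either all with $+1$ or all with $-1$. The two fillings average to $w^\xi$, so one of them satisfies the same bound.

The decoder computes $M(J)$ and list-decodes for every choice of $h$, $R$, sign, filling, and each of the at most $b+1$ distinct thresholds. ∎

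#### Step 3: The task

Fix $\Phi$ and $S$ as in Lemma 10, with constant $\gamma$. Normalize the nonzero rows of $\Phi_S$ to probability vectors $\psi_1,\dots,\psi_m$, which we call *types*. Let $Q$ be a common denominator, and choose $\Lambda_j:\mathbb Z_Q\to S$ mapping the uniform law to $\psi_j$. Apply Lemma 11 with $\zeta=\gamma/(4Q)$, and set
$$\Omega=[m]\times\mathbb Z_Q,\qquad \mathcal U=\{0,1\}^\lambda\times\Omega,\qquad T=\lceil2|\Omega|T_0/\zeta\rceil .$$
For large $\lambda$, we identify $\mathcal U$ with a subset of the field $\mathbb F_{2^{2\lambda}}$.

*Labels.* Let $r\mapsto\Pi_r$ be a puncturable pseudorandom function whose values are permutations of $\Omega$. For a seed $s\in\{0,1\}^\lambda$, define
$$f_s(r,\omega)=\Lambda_j\big(v+E(s,r)\big),\qquad\text{where }(j,v)=\Pi_r(\omega). \tag{6}$$
Each label in $S$ occurs in the table $f_s(r,\cdot)$ a positive number of times that does not depend on $r$, $s$ or $\Pi$.

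*Programs.* A list of distinct elements of $\mathcal U$, with vector of label counts $\nu$, *passes* if for some $S'\subseteq S$,
$$\|\nu_{S'}\|_1\ge T\quad\text{and}\quad\operatorname{dist}_1(\nu_{S'},\operatorname{cone}\Phi_{S'})>\gamma\|\nu_{S'}\|_1. \tag{7}$$
For $k=1,\dots,2\lambda$, the circuit $\Gamma_k$ takes a list of at most $2^k$ elements and a query $u\in\mathcal U$. It returns $f_s(u)$ if the list passes, and $\bot$ otherwise.

This circuit and its variants in Step 5 have size at most $4^k\mathrm{poly}(\lambda)$. Choose $n=\mathrm{poly}(\lambda)$ to exceed this polynomial, $T$, $1/\gamma$ and $10\lambda^2$. Pad all these circuits to size $n4^k$, and let $P_k$ be an obfuscation of $\Gamma_k$. Its length is at most $Z_k=(n2^k)^{c_0}$, where the integer $c_0\ge1$ depends only on the obfuscator.

*Examples.* Detecting rare classes requires long lists, and so requires programs too large to fit in one example. We spread the programs across examples by secret sharing (Shamir, 1979).

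Let $H_k$ be a polynomial over $\mathbb F_{2^{2\lambda}}$ of degree less than $2Z_k$. Its upper $Z_k$ coefficients encode $P_k$, and its lower $Z_k$ coefficients are uniformly random. Its values at any $2Z_k$ distinct points determine $P_k$. Its values at any $Z_k$ or fewer distinct points are uniform and independent of $P_k$.

The concept assigns label $f_s(u)$ to the string
$$x(u)=\big(\lambda,\ u,\ H_1(u),\dots,H_{2\lambda}(u)\big),\qquad u\in\mathcal U,$$
padded to length $n$. Each class outside $S$ consists of one fixed public string. The concept is undefined elsewhere, and it extends to a circuit of size polynomial in $n$.

Let $\mathcal C_\Theta$ contain every concept that this construction can produce, over all such $(\Phi,S)$, all sufficiently large $\lambda$, all seeds and all random choices.

#### Step 4: The task is efficiently learnable from $\Theta$

The learner does not need to know $\Phi$ or $S$. Let $L=2^k$ be the least power of two above $C(n/\epsilon)^2$. Put $N_1=\lceil CZ_k/\epsilon\rceil$ and $\xi=1/(CN_1^2)$. The constants are chosen so that each of the finitely many probabilistic statements below holds with probability at least $0.99$.

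First draw $C\xi^{-1}\log(1/\xi)$ points from each set, and let $W$ be the set of points seen. Then $W$ contains every $x$ with $p_y(x)\ge\xi$ for some $y$.

For each $x\in W$, estimate the vector $q(\{x\})$ within $\epsilon/|W|$, and assign the label $y$ whose line $\mathbb R\Theta^y$ is nearest to the estimate. By (3), a mislabeled point has mass $O(\epsilon/|W|)$. So the total error on $W$ is $O(\epsilon)$.

Next draw $N_1$ fresh points from each set and discard those in $W$. The survivors are distinct, by the choice of $\xi$. If there are at least $2Z_k$ survivors, then $k\le2\lambda$, and we recover $P_k$ by interpolation. Form candidates that use the labels already assigned on $W$ and, outside $W$, are one of the following:

- a constant label;
- for each $t$, the map $x(u)\mapsto P_k(\mathrm{list}_t,u)$, where $\mathrm{list}_t$ consists of the survivors among the first $L$ draws from set $t$, and $\bot$ is read as label $1$.

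Let $d_y=1-p_y(W)$ for $y\in S$, and let $\sigma$ be the second largest entry of $d$. If $\sigma\le\epsilon$, some constant candidate has error $O(\epsilon)$.

Suppose $\sigma>\epsilon$. Then at least $2Z_k$ points survive. Take $t$, $S'$ and $v$ from Lemma 10. The label counts of $\mathrm{list}_t$ satisfy $\mathbb E\|\nu_{S'}/L-v\|_1\le\sqrt{K/L}$. Since $n\ge1/\gamma$, Markov's inequality gives $\|\nu_{S'}/L-v\|_1\le\gamma\epsilon$. By (4),
$$\operatorname{dist}_1(\nu_{S'}/L,\operatorname{cone}\Phi_{S'})\ge3\gamma\max(\sigma,\|v\|_1)>\gamma\|\nu_{S'}/L\|_1 .$$
The cone contains $0$, so also $\|\nu_{S'}\|_1\ge3\gamma\epsilon L\ge T$. Thus $\mathrm{list}_t$ passes, and its candidate is correct outside $W$.

In either case, Lemma 9 selects a classifier with error $O(\epsilon)$. Rescaling $\epsilon$ proves part 1.

#### Step 5: The task is not efficiently learnable from $\Phi$

Suppose $\mathcal A$ learns $\mathcal C_\Theta$ efficiently from $\Phi$. We construct polynomial-size randomized circuits that distinguish formulas with exactly one satisfying assignment from unsatisfiable formulas. By Valiant & Vazirani (1986), this implies $\mathrm{NP}\subseteq\mathrm{P/poly}$, contradicting the existence of one-way functions.

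The columns of $\Phi_S$ are not proportional, so there are types $j_1,j_2$ and a class $y$ with $\Delta:=\psi_{j_1y}-\psi_{j_2y}>0$. Let $N=\mathrm{poly}(\lambda)$ be $2\lambda$ plus the running time of $\mathcal A$ at accuracy $\Delta/8$.

A *view* consists of one program for each level $k$ with $Z_k<N$, and $N$ elements of $\mathcal U$ for each type. In the *real view* for seed $s$, the programs are the $P_k$. A point of type $j$ is drawn by choosing a label from $\psi_j$ and then a uniform element with that label.

*The test.* Given a view, turn its elements into examples $x(u)$ as needed. For levels with $Z_k<N$, construct $H_k$ from the given program. For the other levels, use a uniformly random function of $u$. At most $N$ examples are formed, so this reproduces their law exactly.

Mix these examples with the public strings to simulate the sets of $\Phi$, and run $\mathcal A$ to obtain $g$. Evaluate $g$ on $\lambda$ unused points of type $j_1$ and on $\lambda$ unused points of type $j_2$. Accept if the two frequencies of label $y$ differ by at least $\Delta/2$.

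If $\operatorname{err}(g)\le\Delta/8$, the two means differ by at least $3\Delta/4$. Hence, for every $s$, the real view is accepted with probability at least $2/3-o(1)$.

*Removing the seed from the samples.* The *ideal view* has the same programs, but draws a point of type $j$ as
$$\big(r,\ \Pi_r^{-1}(j,v)\big),\qquad r,v\text{ uniform}. \tag{8}$$
We claim that the real and ideal views are indistinguishable for every $s$.

In both views the first coordinates $r$ are independent and uniform, so they are distinct except with negligible probability. Fix them, and change the samples one at a time. To change the sample at $r$, replace each circuit by an equivalent one containing only the key punctured at $r$, the seed, and the table $f_s(r,\cdot)$. This change is indistinguishable by iO. Then replace $\Pi_r$ by a uniform permutation $\pi$, which is indistinguishable by punctured pseudorandomness. These two moves are the punctured-programs method of Sahai & Waters (2014).

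The view now depends on $\pi$ only through the table and this one sample. The table is the composition $F\circ\pi$, where $F(j,v)=\Lambda_j(v+E(s,r))$. In (8), the label $F(j,v)$ has law $\psi_j$ and is independent of $\pi$.

Condition on $v$ and the table. Then $\pi$ is uniform on a coset of the group of permutations preserving $F$. This group is transitive on each fiber of $F$, so $\pi^{-1}(j,v)$ is uniform among the table positions carrying the label $F(j,v)$. This is exactly the real sampling rule. Undoing the two moves, and summing over the polynomially many samples, proves the claim.

*Removing the seed from the programs.* Let $\chi$ be a formula of length at most $\lambda$, read as a predicate on $\{0,1\}^\lambda$ that requires unused bits to be zero. Define $\Gamma_k^\chi$ as follows.

1. Return $\bot$ unless the input is well formed and the listed points are distinct.
2. Group the listed points $(r,\omega)$ by the value $\Pi_r(\omega)\in\Omega$. Within each group the coordinates $r$ are distinct.
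3. Apply $\mathrm{Dec}$ to each group of size at least $T_0$.
4. If some candidate $s'$ satisfies $\chi$, evaluate $\Gamma_k$ with seed $s'$. Otherwise return $\bot$.

Suppose $s$ is the unique solution of $\chi$. To show that $\Gamma^\chi_k$ is equivalent to $\Gamma_k$ with seed $s$, it suffices to show that every passing list has $s$ among its candidates.

Let the list pass through $S'$. Consider only groups $(j,v)$ with $\psi_j(S')>0$, since the other groups contribute nothing to $\nu_{S'}$. Let these groups have sizes $L_{jv}$, with total $L'\ge T$. Put
$$\bar\nu=\sum_{j,v}L_{jv}\,\psi_{j,S'}\in\operatorname{cone}\Phi_{S'},\qquad\text{so that }\|\bar\nu\|_1\ge L'/Q .$$
If $s$ is not a candidate, Lemma 11 says that $E(s,\cdot)$ is within $\zeta$ of uniform on every large group. By (6),
$$\|\nu_{S'}-\bar\nu\|_1\le\zeta L'+2|\Omega|T_0\le2\zeta L'=\frac{\gamma L'}{2Q}.$$
It follows that $\|\nu_{S'}\|_1\ge L'/(2Q)$, and hence $\|\nu_{S'}-\bar\nu\|_1\le\gamma\|\nu_{S'}\|_1$. This contradicts (7).

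*Deciding $\chi$.* Choose a key for $\Pi$, obfuscate the circuits $\Gamma_k^\chi$ with $Z_k<N$, sample by (8), and run the test. None of this requires a solution of $\chi$.

If $\chi$ has a unique solution $s$, this view is indistinguishable from the ideal view for $s$ by iO, and hence from the real view. It is accepted with probability at least $2/3-o(1)$.

If $\chi$ is unsatisfiable, each $\Gamma_k^\chi$ always returns $\bot$. By iO, the programs can be replaced by obfuscations of circuits that contain no key. Then $\Pi$ can be replaced by a random function. Except with negligible probability, all sampled points are now independent and uniform on $\mathcal U$, whatever their types. The two frequencies in the test have the same mean, so the acceptance probability is $o(1)$.

These bounds hold uniformly in $\chi$, since security is against nonuniform circuits. This gives the required distinguisher and proves part 2. ∎

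### A.3 Proof of Theorem 5

Let $\mathcal A$ learn a task efficiently from $\Theta$. We always stop it at its time bound. Fix a concept $c$, and suppose for now that we have *anchors* $x_1,\dots,x_K$ with $c(x_i)=i$.

An *$S$-instance* is a family $(\mu_i)_{i\in S}$ of measures of mass at most one, with $\mu_i$ supported on $c^{-1}(i)$. Its $j$-th oracle returns $x$ with probability $\sum_{i\in S}\phi_{ji}\mu_i(x)$, and returns $\bot$ otherwise.

**Claim.** For every nonempty $S$ there is a $\mathrm{poly}(n,1/\epsilon)$-time algorithm $\mathcal B_S$ that, given the anchors and any $S$-instance, outputs $g$ with $\sum_{i\in S}\mu_i(g\ne i)\le\epsilon$ with probability at least $1/\mathrm{poly}(n,1/\epsilon)$.

We use induction on $|S|$. For $|S|=1$, output a constant. Otherwise take $d$ from (2), with $d_y,d_{y'}>0$ for some $y\ne y'$, and write
$$\theta_{t,S}\circ d=\sum\nolimits_j\alpha_{tj}\,\phi_{j,S},\qquad\alpha_{tj}\ge0 .$$
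Scale $d$ and $\alpha$ so that $d_i\le1/2$ and $\sum_j\alpha_{tj}\le1$. Put $d_i=0$ and $\mu_i=0$ for $i\notin S$.

Let $M$ be a polynomial bound on both the running times and the inverse success probabilities of $\mathcal B_{S\setminus y}$ and $\mathcal B_{S\setminus y'}$ at accuracy $\epsilon/3$. Set $\eta=\epsilon/(3M^2)$. Let $N$ be the running time of $\mathcal A$ at accuracy $\eta\min(d_y,d_{y'})$.

*Separating two classes.* Write $|\mu_i|$ for the mass of $\mu_i$, and $\mathbf 1_{x_i}$ for the point mass at $x_i$. The distributions
$$\tilde p_i=d_i\mu_i+(1-d_i|\mu_i|)\,\mathbf 1_{x_i}$$
are admissible for $c$. To simulate set $t$ of $\Theta$ for these distributions, call oracle $j$ with probability $\alpha_{tj}$ and output any point it returns. If no oracle is called, or $\bot$ is returned, output anchor $x_i$ with probability proportional to $\theta_{ti}(1-d_i|\mu_i|)$. The output has law exactly $\sum_i\theta_{ti}\tilde p_i$.

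The masses are unknown, so guess each uniformly from a grid of spacing $1/(10N)$ in $[0,1]$. With probability at least $(10N+1)^{-K}$, all guesses are within $1/(10N)$ of the truth. The anchor weights sum to at least $1/2$, so each simulated draw is then within $1/(10N)$ of its target in total variation.

In that event, with probability at least $1/2$, $\mathcal A$ returns a classifier $h$ such that the region $U=\{h=y\}$ satisfies
$$\mu_y(U^c)+\mu_{y'}(U)\le\eta. \tag{9}$$

*Recursion.* Replace every oracle answer outside $U$ by $\bot$. By (9), the resulting oracles are within $\eta$ in total variation of those of the $(S\setminus y')$-instance $(\mu_i|_U)$. Running $\mathcal B_{S\setminus y'}$ on them therefore succeeds with probability at least $1/M-M\eta\ge1/(2M)$. The same holds, independently, for $\mathcal B_{S\setminus y}$ on $U^c$.

Use the first output on $U$ and the second on $U^c$. The error is at most $2\epsilon/3+\eta\le\epsilon$. The running time and the inverse success probability are polynomial, which proves the claim.

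The original data form a $[K]$-instance. To obtain anchors, draw $x_i$ from a set in which class $i$ occurs. All anchors are correct with constant probability. Repeat this draw and $\mathcal B_{[K]}$ polynomially many times, so that with probability $0.99$ some output has error at most $\epsilon$. Lemma 9 and a rescaling of $\epsilon$ complete the proof. ∎

### A.4 Proofs of Corollaries 7 and 8

*Corollary 7.* For $\Theta=I$, condition (2) says that $e_y\in\operatorname{cone}\Phi_S$ whenever $d_y>0$. Since $\Phi$ is nonnegative, this holds exactly when each such $y$ is isolated in $S$. Theorem 6 gives the criterion, and $S=[K]$ gives two pure sets.

Fix a class $y$. Starting from $S=[K]$, repeatedly delete an isolated class other than $y$. Each isolating set omits $y$ and all classes deleted later. So these are $K-1$ distinct sets that omit $y$, and there are at least $K$ sets in total. If there are exactly $K$, every class occurs in exactly one set. No row is zero, so $\Phi$ is then a permutation matrix.

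In (1), the least element $y$ of $S$ is isolated by $\{y-1,y\}$, or by $\{1\}$ if $y=1$. The greatest element is isolated in the same way from the other side. ∎

*Corollary 8.* We show $\operatorname{rank}\Phi_S\ge\operatorname{rank}\Theta_S$ by induction on $|S|$. For $|S|\le1$, this holds because the columns are nonzero.

Otherwise let $J$ be the support of $d$ in (2). The vectors $\theta_{t,S}\circ d$ span a subspace of the row space of $\Phi_S$. This subspace has dimension $\operatorname{rank}\Theta_J$, and its vectors vanish on $S\setminus J$. Hence
$$\operatorname{rank}\Phi_S\ge\operatorname{rank}\Theta_J+\operatorname{rank}\Phi_{S\setminus J}\ge\operatorname{rank}\Theta_J+\operatorname{rank}\Theta_{S\setminus J}\ge\operatorname{rank}\Theta_S .$$

Finally, let $\Theta$ have rows proportional to $(1^i,2^i,\dots,K^i)$ for $i=0,\dots,r-1$. This is a collection of rank $r$. By Theorem 4 and Proposition 2, $\mathcal C_\Theta$ has the stated properties. ∎
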